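\documentclass[11pt,fleqn]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\nex}{\mathcal{N}_{\mathrm{row}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof That Zero-Sum Fictitious Play\\ Cannot Converge to a Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

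\begin{document}
\maketitle

\begin{abstract}
In fictitious play, each player repeatedly chooses an action that is optimal against the opponent's average past behavior. In a zero-sum game these averages approach the equilibrium set, but they need not have a limit. Moon (2026) proved that if a player's equilibrium set has positive measure and contains only fully mixed strategies, then that player's empirical strategy, started outside the set, fails to converge however ties are broken. We give a short, self-contained proof. Assuming convergence, we magnify the trajectory by a factor of three and translate it into the equilibrium set. This produces a potential that is at most quadratic in time, yet grows cubically if the opponent deviates from equilibrium play infinitely often. There must therefore be a last deviation, and a one-step computation shows that there cannot be one. The proof treats interior and boundary limits together, does not use Robinson's convergence theorem, and needs no assumption about dominated actions.
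\end{abstract}

\section{Introduction}

Fictitious play (FP) is the learning rule of \citet{brown} under which each player treats the record of the opponent's actions as a mixed strategy and responds to it optimally. Its empirical strategies approach the set of Nash equilibria (NE) in zero-sum games \citep{robinson}, in games with identical interests \citep{ms}, and in nondegenerate $2\times n$ games \citep{berger}, although not in all games \citep{shapley}. In the zero-sum case the approach can be very slow, both when ties are broken adversarially \citep{dp} and when no ties occur after the first round \citep{wang,alw}.

When there are many equilibria, one may also ask whether FP selects one of them. \citet{moon} found a class of zero-sum games in which it does not: if Player~1's equilibrium set has positive measure and avoids the boundary of the simplex, then no FP trajectory of Player~1 that starts outside this set has a limit. His proof, the only one we know of, passes through twelve auxiliary statements and uses Robinson's theorem and a characterization of dominated actions \citep{pearce}. It first determines Player~2's equilibrium set, then excludes interior limits by an inertia argument, and finally excludes boundary limits by counting Player~2's deviations over geometrically growing time windows.

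This paper proves the theorem in two steps. First, if the empirical strategy converges, then Player~2 deviates only finitely often (Proposition~\ref{prop:finite}). This follows from a single inequality for a potential built from a magnified copy of the trajectory, and that potential is our contribution. Second, a convergent trajectory cannot have a last deviation. This step condenses an argument of \citet[Lemma~6 and Proposition~3]{moon}. Both steps are proved in full.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} states the theorem. Section~\ref{sec:proof} contains the entire proof. Section~\ref{sec:discussion} describes the role of each hypothesis and compares the argument with the original.

\textbf{Notation}.
Vectors are boldface, $[\bfx]_i$ is the $i$-th coordinate of $\bfx$, $\bfe_i$ is the $i$-th standard basis vector, and $[n]=\{1,\dots,n\}$. We write $S_n\subset\RR^n$ for the probability simplex. Interior and measure refer to the topology and the $(n-1)$-dimensional Lebesgue measure of the hyperplane $\{\bfx:\sum_i[\bfx]_i=1\}$. A point of $S_n$ is \emph{fully mixed} if all its coordinates are positive.

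\section{Preliminaries}\label{sec:prelim}

\subsection{Zero-Sum Games}

Let $A\in\RR^{n\times m}$ have columns $\bfc_1,\dots,\bfc_m$, where $n\ge2$.\footnote{This restriction is implicit in \citet{moon}. A player with a single action has a constant empirical strategy from the first round on.} When Player~1 uses $\bfx\in S_n$ and Player~2 uses $\bfy\in S_m$, Player~2 pays $\bfx^\top A\bfy$ to Player~1. The value of the game and the equilibrium set of Player~1 are
\begin{align}\label{eq:value}
    v=\max_{\bfx\in S_n}\min_{j\in[m]}\bfc_j^\top\bfx,
    \qquad
    \nex=\{\bfx\in S_n:\bfc_j^\top\bfx\ge v\text{ for all }j\in[m]\}.
\end{align}

\subsection{Fictitious Play}

The process starts from real weights $k_1,k_2\ge0$ and priors $\hat\bfx(0)\in S_n$ and $\hat\bfy(0)\in S_m$, except that a prior of weight zero is taken to be the zero vector. In round $k=0,1,2,\dots$, the players choose
\begin{align*}
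    p_k\in\argmax_{i\in[n]}\,[A\hat\bfy(k)]_i,
    \qquad
    q_k\in\argmin_{j\in[m]}\,\bfc_j^\top\hat\bfx(k),
\end{align*}
and the empirical strategies become
\begin{align*}
    \hat\bfx(k+1)=\frac{(k+k_1)\hat\bfx(k)+\bfe_{p_k}}{k+k_1+1},
    \qquad
    \hat\bfy(k+1)=\frac{(k+k_2)\hat\bfy(k)+\bfe_{q_k}}{k+k_2+1}.
\end{align*}
Any sequence obtained in this way is an \emph{FP trajectory}. A statement about all FP trajectories thus covers every tie-breaking rule, including randomized and history-dependent ones.

\section{The Empirical Strategy Has No Limit}\label{sec:main}

We use the following two assumptions of \citet{moon}.

\begin{assumption}\label{as:measure}
The set $\nex$ has positive measure.
\end{assumption}

\begin{assumption}\label{as:mixed}
Every point of $\nex$ is fully mixed.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:measure} and~\ref{as:mixed}, the sequence $\hat\bfx(k)$ fails to converge along every FP trajectory with $\hat\bfx(0)\notin\nex$. This includes every trajectory with $k_1=0$.
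\end{theorem}

Theorem~\ref{thm:main} contains Theorem~1 of \citet{moon}. That statement assumes in addition that neither player has a strictly dominated action, and it excludes limits in $\nex$, other limits being excluded by Robinson's theorem.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Normalizing the Game and the Clock}

Subtracting $v$ from every entry of $A$ changes neither $\nex$ nor the best responses, so we assume $v=0$. We measure time by $t=k+k_1$ and write
\begin{align*}
    \bfx_t:=\hat\bfx(k),\qquad
    \bfu_t:=(k+k_2)A\hat\bfy(k),\qquad
    i_t:=p_k,\qquad
    \bfg_t:=\bfc_{q_k}.
\end{align*}
Thus $\bfu_t$ lists the cumulative payoffs of Player~1's actions, and $\bfg_t$ is the column played at time $t$. We consider only the positive times $t_0,t_0+1,\dots$, where $t_0=k_1$ if $k_1>0$ and $t_0=1$ otherwise. At these times $\bfx_t\in S_n$, and the definition of FP reads
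\begin{align}
    &(t+1)\bfx_{t+1}=t\bfx_t+\bfe_{i_t},
    &&\bfu_{t+1}=\bfu_t+\bfg_t,\label{eq:update}\\
    &[\bfu_t]_{i_t}=\max_{i}[\bfu_t]_i=:M_t,
    &&\bfg_t^\top\bfx_t=\min_j\bfc_j^\top\bfx_t\le0.\label{eq:br}
\end{align}
The last inequality holds because $v=0$. Call $t$ a \emph{deviation} if $\bfg_t\ne\zero$. By \eqref{eq:value} and \eqref{eq:br},
\begin{align}\label{eq:nodev}
    \text{if $t$ is not a deviation, then }\bfx_t\in\nex.
\end{align}

\subsection{Convergence Allows Only Finitely Many Deviations}

The tail of a convergent trajectory is so small that a threefold enlargement of it fits inside $\nex$. The enlarged copy never loses against any column, and it moves three times as fast as the original in the direction of Player~1's best response. We show that its payoff then grows too quickly.

\begin{proposition}\label{prop:finite}
Under Assumption~\ref{as:measure}, if $\bfx_t$ converges, then there are only finitely many deviations.
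\end{proposition}

\begin{proof}
Suppose that $\bfx_t\to\bfx^*$ and that there are infinitely many deviations.

\medskip
\noindent\textbf{Step 1 (magnification).}
For each $\bfc\ne\zero$, the set $\{\bfx\in S_n:\bfc^\top\bfx=0\}$ has measure zero. So by Assumption~\ref{as:measure} there is a fully mixed $\bfz\in\nex$ with $\bfc_j^\top\bfz>0$ for every nonzero column $\bfc_j$. Put
\begin{align*}
    \bfw_t:=\bfz+3(\bfx_t-\bfx^*)=\bfa+3\bfx_t,
    \qquad\text{where }\bfa:=\bfz-3\bfx^*.
\end{align*}
The coordinates of $\bfw_t$ sum to one and $\bfw_t\to\bfz$, so $\bfw_t\in\nex$ for all large $t$.

If a nonzero column $\bfc$ is played infinitely often, then \eqref{eq:br} gives $\bfc^\top\bfx^*\le0$, and hence $\bfc^\top\bfa\ge\bfc^\top\bfz>0$. There is at least one such column, and all other columns contribute a bounded amount to $\bfu_t$. Therefore $\bfa^\top\bfu_t\to\infty$ and $M_t\ge\bfz^\top\bfu_t\to\infty$.

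\medskip
\noindent\textbf{Step 2 (the potential).}
Let $H_t:=t\,\bfw_t^\top\bfu_t$. For large $t$, the vector $\bfw_t$ lies in $S_n$, so $H_t\le tM_t$. Also $\bfw_{t+1}\in\nex$, so $\bfw_{t+1}^\top\bfg_t\ge0$. By \eqref{eq:update} and \eqref{eq:br}, for all large $t$,
\begin{align}\label{eq:key}
    H_{t+1}
    \;\ge\;(t+1)\bfw_{t+1}^\top\bfu_t
    \;=\;(t\bfw_t+\bfa+3\bfe_{i_t})^\top\bfu_t
    \;\ge\;H_t+3M_t
    \;\ge\;\frac{t+3}{t}\,H_t .
\end{align}
Since $H_{t+1}-H_t\ge3M_t\to\infty$, the potential is eventually positive. By \eqref{eq:key}, the ratio
\begin{align*}
    \frac{H_t}{t(t+1)(t+2)}
\end{align*}
is then eventually positive and nondecreasing. But $\bfu_t$ has bounded increments, so $H_t\le tM_t=O(t^2)$ and the ratio tends to zero. This is a contradiction.
\end{proof}

\subsection{A Convergent Trajectory Has No Last Deviation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
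Suppose that $\bfx_t\to\bfx^*$. We have $\bfx_{t_0}\notin\nex$: for $k_1>0$ this is the hypothesis, and for $k_1=0$ the point $\bfx_{t_0}$ is a vertex of $S_n$, which is not fully mixed. So $t_0$ is a deviation by \eqref{eq:nodev}, and by Proposition~\ref{prop:finite} there is a last deviation $s$.

For all $t>s$ we have $\bfx_t\in\nex$ and $\bfu_t=\bfu_s+\bfg_s$. As $\nex$ is closed, $\bfx^*$ lies in $\nex$ and is fully mixed, so Player~1 plays every action at some time after $s$. By \eqref{eq:br}, all coordinates of $\bfu_s+\bfg_s$ are therefore equal. Since the index $i_s$ maximizes $[\bfu_s]_i$, it minimizes $[\bfg_s]_i$. Now $\bfx_{s+1}\in\nex$ and \eqref{eq:update} give
\begin{align}\label{eq:last}
    0\;\le\;(s+1)\,\bfg_s^\top\bfx_{s+1}\;=\;s\,\bfg_s^\top\bfx_s+\min_i[\bfg_s]_i .
\end{align}
Both terms on the right are nonpositive, because $\min_i[\bfg_s]_i\le\bfg_s^\top\bfx_s\le0$, so both vanish. Thus $\bfg_s$ has nonnegative coordinates and is orthogonal to the fully mixed strategy $\bfx_{s+1}$. It follows that $\bfg_s=\zero$, although $s$ is a deviation. This contradiction proves the theorem.
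\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Role of the Assumptions}

Assumption~\ref{as:measure} is used only to choose $\bfz$, while Assumption~\ref{as:mixed} and the initial condition enter only in the argument about the last deviation. Proposition~\ref{prop:finite} therefore also applies to the games left outside the theorem because $\nex$ meets the boundary of the simplex, such as the hexagonal example of \citet[Section~7.1]{moon}. Whenever $\nex$ has positive measure, and whatever the initialization, $\hat\bfx(k)$ can converge only if it eventually stays in $\nex$ and Player~1's set of best responses eventually stops changing.

This can happen if the condition $\hat\bfx(0)\notin\nex$ is dropped. Consider the game
\begin{align*}
    \tilde A=\begin{pmatrix}1&0&1/4\\0&1&1/4\end{pmatrix}
\end{align*}
of \citet[Section~4.1]{moon}, for which $\nex=\{\bfx\in S_2:1/4\le[\bfx]_1\le3/4\}$. Take $k_1=2$, $\hat\bfx(0)=(1/2,1/2)^\top$ and $k_2=0$, and let Player~1 alternate between the rows. Then $[\hat\bfx(k)]_1$ stays in $[1/3,2/3]$, Player~2 always plays the third column, and the two rows remain tied. This is an FP trajectory, and it converges.

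\subsection{Comparison with the Original Proof}

Several ideas above come from \citet{moon}. These are the notion of a deviation, the fact that only deviations change Player~1's best responses (his Lemma~6), and the computation \eqref{eq:last} (Case~1 of his Proposition~3). Restricting attention to the columns that remain in play near $\bfx^*$, and seeking a contradiction between two growth rates, both appear in his Proposition~4. Following the payoff of the empirical strategies from round to round is also a familiar device, used for example by \citet{ms}. Here it is applied to the auxiliary strategy $\bfw_t$.

The main difference lies in the source of the growth. Moon shows that Player~2's equilibrium strategy is unique and deduces by compactness that the spread of the cumulative payoffs is proportional to the number of deviations. He then proves that every row is played in each late window $[T,(1+\beta)T)$, bounds the number of deviations that the worst row needs in order to catch up, and iterates over the windows. The choice of $\bfw_t$ and inequality \eqref{eq:key} replace this whole chain, and they apply wherever $\bfx^*$ lies. Robinson's theorem is not needed, because the assumed limit supplies all the asymptotic information we use. Finally, examining the case of equality in \eqref{eq:last} removes the need to know that each nonzero column has a negative entry (his Lemma~2), and with it the assumption on dominated actions.

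\section{Conclusion}

The non-convergence theorem of \citet{moon} reduces to two inequalities. Along a convergent trajectory, \eqref{eq:key} forces Player~2's deviations to end, and \eqref{eq:last} shows that none of them can be the last. The magnified trajectory fits inside $\nex$ because that set has nonempty interior, so our argument does not settle the question, raised by Moon, of equilibrium sets of lower dimension.

\end{document}
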